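\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{ass}[definition]{Assumption}
\newtheorem{prob}[definition]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{tr}

\title{\LARGE \bf Fundamental Limits of Safety-Critical Control of\\ Linear Stochastic Systems with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic control barrier functions trade control effort against safety probability, but they do not reveal the best trade-off that a system allows. In this paper, we bound this trade-off from both sides for all stabilizable and observable linear systems with additive Brownian noise and Euclidean bounds on the output and the input. Let $T^*$ be the longest horizon on which any nonlinear, history-dependent controller keeps the system safe from the origin with a fixed probability $p\in(0,1)$. In the small-noise limit, we prove that $\log T^*$ lies to leading order between $1/(2J)$ and $44n/J$, where $n$ is the state dimension and $J$ is the optimal cost of one linear-quadratic problem. The order $n$ cannot be improved, even with one input. The same bounds hold at fixed noise as the input bound $M$ grows, provided that $J\to0$, and then $\log T^*$ has order $M^\beta$ for a rational $\beta\le2$. For minimal single-input single-output systems, we express $\beta$ through relative degrees and zeros. The exponent is unchanged by bounded matched nonlinearities and by state-dependent noise comparable to the additive one.
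\end{abstract}

\section{INTRODUCTION}

A safety-critical controller has to keep the state in a prescribed set using actuators of limited strength. Control barrier functions turn this requirement into pointwise constraints on the input \cite{ames}. Under Brownian noise, safety and limited actuation are in conflict. Reciprocal barrier functions give safety with probability one, but they call for inputs that diverge at the boundary \cite{clark,so}. Zeroing barrier functions are compatible with bounded inputs and give probability estimates on finite horizons \cite{kushner,santoyo}.

Wang, Meng, Smith and Liu \cite{wang} put this conflict at the center of their study. They observed that saturation can remove much of the safety provided by a reciprocal barrier. They proposed an intermediate certificate, extended it to constraints of high relative degree, and noted that the resulting estimates appear conservative. Behind their work lies a question that does not depend on the choice of certificate: how much safety can an input of a given size provide? An answer requires a bound that holds for \emph{every} controller. Converse results, such as \cite{xue}, address the different question of whether a certificate exists.

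The closest earlier work is the theory of residence time control of Meerkov and Runolfsson \cite{mr1,mr2}; see also \cite{zabczyk}. For linear feedback and small noise, it relates the logarithm of the exit time to the output covariance and identifies nonminimum-phase zeros as an obstacle. For general controllers, the small-noise exit problem leads to a differential game \cite{ft,dk}, whose value is rarely available explicitly. The limits of quadratic performance are well understood through cheap control \cite{ks,francis}, and impossibility results under second-moment input constraints are given in \cite{ck}. Mean-square bounds, however, do not by themselves limit how rare a controller can make an exit. For peak criteria, nonlinear feedback is known to be able to outperform linear feedback \cite{stoorvogel}.

\subsection{Contributions}

We show that one Riccati equation determines the logarithm of the longest safe horizon, up to a factor that depends only on the state dimension. We consider stabilizable and observable linear systems with additive noise, a safe set $\{|Cx|\le1\}$ and inputs $|u|\le M$. The relative degree, the zeros and the open-loop eigenvalues are otherwise arbitrary. Let $J$ be the optimal stationary value of $\E[|CX|^2+|u|^2/M^2]$, and let $T^*$ be the longest horizon that is safe from the origin with a fixed probability $p\in(0,1)$.

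\begin{itemize}
\item We bound the safety probability of every controller from every initial state (Theorem \ref{thm:main}). To leading order, this gives
\[
\frac1{2J}\le\log T^*\le\frac{44n}{J}
\]
for small noise, and also for large $M$ if $J\to0$. The lower bound is a nonasymptotic form of the estimate in \cite{mr1,mr2}. The upper bound is our main result, and to our knowledge it is new. It rests on a trace inequality for lossless systems (Lemma \ref{lem:key}).

\item We show that the order $n$ is optimal for small noise (Theorem \ref{thm:gap}). In that limit, nonlinear control improves $\log T^*$ over unsaturated linear control by a factor of at most $88n$. For every even $n$, a single-input system attains a factor of at least $n/12$.

\item We obtain a dichotomy as $M\to\infty$. Either $T^*$ grows at most polynomially, or $\log T^*\asymp M^\beta$ with a rational $\beta\in(0,2]$. We compute $\beta$ for minimal single-input single-output systems (Theorem \ref{thm:beta}). Without zeros in the closed right half-plane, $\beta=\min\{2,(2k-1)/r\}$, where $r$ and $k$ are the relative degrees of the input and the noise. The dichotomy extends to a class of feedback-linearizable systems (Corollary \ref{cor:nl}).
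\end{itemize}

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Inequalities between symmetric matrices are in the semidefinite order. The symbol $\mathcal N$ denotes a standard normal variable, and $\Aa$ denotes the generator of the closed loop under discussion. We write $a\asymp b$ if $a/b$ stays between two positive constants for large $M$. A quantity is \emph{polynomially bounded} if it is at most a fixed power of $M$ for large $M$.

\section{Preliminary and Problem Definition}

\subsection{System Description}

Let $W$ be a standard $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\pp)$. Consider
\begin{equation}\label{E:sys}
dX_t=(AX_t+Bu_t)\,dt+\Sigma\,dW_t,\qquad X_0=\xi\in\R^n,
\end{equation}
with the safe set $\mathcal C=\{x:h(x)\ge0\}$, where $h(x)=1-|Cx|^2$.

\begin{ass}\label{ass}
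The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is observable, and $\Sigma\ne0$.
\end{ass}

This assumption is in force throughout. Unobservable states do not affect safety and can be factored out beforehand.

\subsection{Set Invariance and Control}

\begin{definition}[Admissible control]
Given $M>0$, a control is admissible if it is progressively measurable and $|u_t|\le M$ for all $t$.
\end{definition}

The filtration may be larger than that of $W$, so randomized and history-dependent controllers are included. Let $\tau=\inf\{t\ge0:|CX_t|\ge1\}$. In the terminology of \cite{wang}, a control makes the interior of $\mathcal C$ invariant with respect to $(\xi,T,p)$ if $\pp_\xi[\tau>T]\ge p$.

We will compare admissible controls with the linear-quadratic (LQ) regulator. The following facts are standard \cite{am}. The Riccati equation
\begin{equation}\label{E:are}
A^\top P+PA+C^\top C-M^2PBB^\top P=0
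\end{equation}
has a unique positive definite solution. The number $x_0^\top Px_0$ is the minimum of $\int_0^\infty(|Cx|^2+|u|^2/M^2)\,dt$ for the noise-free system started at $x_0$, with no bound on $u$. Put
\[
K=-M^2B^\top P,\quad A_K=A+BK,\quad C_K=\begin{bmatrix}C\\K/M\end{bmatrix}.
\]
Then $u=Kx$ is optimal, $A_K$ is Hurwitz, and
\begin{equation}\label{E:lyap}
A_K^\top P+PA_K=-C_K^\top C_K.
\end{equation}
The optimal stationary cost for \eqref{E:sys} is
\begin{equation}\label{E:J}
J=\Tr(\Sigma^\top P\Sigma)>0.
\end{equation}

\begin{remark}\label{rem:sa}
By \eqref{E:are}, $P$ is a semialgebraic function of $M$. Every positive semialgebraic function on a half-line is asymptotic to a positive multiple of a rational power \cite{dm}. Hence
\begin{equation}\label{E:beta}
J=(c+o(1))M^{-\beta}\qquad(M\to\infty)
\end{equation}
for some $c>0$ and some rational $\beta$. The variational description of $P$ shows that $J$ is nonincreasing and $M^2J$ is nondecreasing in $M$. Therefore $0\le\beta\le2$.
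\end{remark}

\subsection{Problem Definition}

\begin{prob}[Longest safe horizon]
Fix $p\in(0,1)$. Let $T^*$ be the supremum of all $T$ such that $\pp_0[\tau>T]\ge p$ for some admissible control. Determine how $T^*$ depends on the system, the noise and the input bound.
\end{prob}

\section{Limits of Safety-Critical Control via the Riccati Equation}

\subsection{A Barrier Function for the LQ Feedback}

We begin with the safety that the LQ feedback provides. The certificate is the exponential of a quadratic form, as in \cite{st}.

\begin{prop}\label{prop:lq}
Let $\nu=-2\Tr A_K$ and
\[
\rho=e^{(n+1)/2}\Big(1+\frac1{nJ}\Big)^{n/2}e^{-1/(2J)}.
\]
Under $u=KX$, for every $T>0$,
\begin{equation}\label{E:lq}
\pp_0\Big[\sup_{t\le T}|C_KX_t|\ge1\Big]\le\lceil\nu T\rceil\rho.
\end{equation}
Consequently, the projection of $KX$ onto $\{|u|\le M\}$ is an admissible control with $\pp_0[\tau\le T]\le\lceil\nu T\rceil\rho$.
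\end{prop}

\begin{proof}
For $\delta>0$, let $Z>0$ solve
\[
A_KZ+ZA_K^\top+\Sigma\Sigma^\top+\delta I=0,
\]
and put $V(x)=x^\top Z^{-1}x$. By \eqref{E:lyap},
\[
\Tr(C_KZC_K^\top)=J+\delta\Tr P=:J_\delta,
\]
so $|C_Kx|^2\le J_\delta V(x)$. The equation for $Z$ gives $\Tr(\Sigma^\top Z^{-1}\Sigma)\le\nu$ and $\Aa V\le\nu-|\Sigma^\top Z^{-1}x|^2$. For $0<\theta<1/2$, it follows that
\[
\Aa e^{\theta V}\le\theta e^{\theta V}\big(\nu-(1-2\theta)|\Sigma^\top Z^{-1}x|^2\big)\le\theta\nu e^{\theta V}.
\]
Thus $e^{\theta V(X_t)-\theta\nu t}$ is a nonnegative supermartingale. Since $X_t$ is centered Gaussian with covariance at most $Z$,
\begin{equation}\label{E:mgf}
\E e^{\theta V(X_t)}\le(1-2\theta)^{-n/2}.
\end{equation}
By the maximal inequality, $|C_KX_t|$ reaches $1$ in a given interval of length $1/\nu$ with probability at most
\[
e^{\theta}(1-2\theta)^{-n/2}e^{-\theta/J_\delta}.
\]
Let $\delta\downarrow0$ and take $\theta=1/(2+2nJ)$. Then $\theta/J\ge1/(2J)-n/2$, so this probability is at most $\rho$. Summing over the intervals proves \eqref{E:lq}. As long as $|C_KX_t|<1$, the state is safe and the projection is inactive.
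\end{proof}

\subsection{A Motivating Example}

Consider the scalar system $dX=(X+u)\,dt+\sigma\,dW$ used in \cite{wang}, with the safe set $[-1,1]$. Whatever the controller does, safety on $[0,T]$ forces
\[
\sigma|W_T|=\Big|X_T-X_0-\int_0^T(X_t+u_t)\,dt\Big|\le2+(1+M)T.
\]
For $T=2/(1+M)$, the failure probability is therefore at least $\pp[|\mathcal N|>\sqrt{8(1+M)}/\sigma]$. For large $M$, its exponent is about $4M/\sigma^2$. On the other hand,
\[
J=\sigma^2\big(1+\sqrt{1+M^2}\big)/M^2\sim\sigma^2/M.
\]
So no controller improves the exponent $1/(2J)$ by more than a constant factor.

This argument uses a linear functional of the noise that every safe trajectory keeps bounded. A general system has many time scales and resonances, and the difficulty is to find such a functional with a large enough variance.

\subsection{Limits for Arbitrary Controllers}

\begin{definition}[Test pair]
A test pair of length $T_1$ consists of an integrable function $\eta$ on $[0,T_1]$ and the solution of
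\begin{equation}\label{E:adj}
\dot\lambda=-A^\top\lambda-C^\top\eta
\end{equation}
with $\lambda(T_1)=0$. We associate with it the numbers
\[
\ell=\int_0^{T_1}\big(|\eta|+M|B^\top\lambda|\big)dt,\qquad
\Lambda=\int_0^{T_1}|\Sigma^\top\lambda|^2dt.
\]
\end{definition}

\begin{prop}\label{prop:test}
Suppose that a test pair has $\Lambda>0$. Then, for every $\xi$, every admissible control and every integer $j\ge0$,
\[
\pp_\xi[\tau>jT_1]\le\pp\big[|\mathcal N|\le\ell/\sqrt\Lambda\big]^j.
\]
\end{prop}

\begin{proof}
Let $N=\int_0^{T_1}\lambda^\top\Sigma\,dW$. It\^o's formula for $\lambda^\top X$ gives
\[
\lambda(0)^\top X_0+N=\int_0^{T_1}\big(\eta^\top CX_t-\lambda^\top Bu_t\big)dt.
\]
On $\{\tau>T_1\}$, the right side has modulus at most $\ell$. The variable $N$ is independent of $\mathcal F_0$ and is centered Gaussian with variance $\Lambda$. Among intervals of length $2\ell$, the centered one has the largest probability under its law. Hence
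\[
\pp_\xi[\tau>T_1\mid\mathcal F_0]\le\pp\big[|\mathcal N|\le\ell/\sqrt\Lambda\big].
\]
Apply the same argument on each interval $[iT_1,(i+1)T_1]$, conditionally on $\mathcal F_{iT_1}$.
\end{proof}

We will build test pairs from trajectories of the LQ closed loop. The next lemma shows that one of them is good enough, however the closed-loop time scales are distributed.

\begin{lem}\label{lem:key}
Let $F\in\R^{n\times n}$ be Hurwitz with $F+F^\top=-L^\top L$, and let $S\in\R^{n\times d}$. Suppose that, for all $y\in\R^n$,
\begin{equation}\label{E:hyp}
\int_0^\infty|S^\top e^{Ft}y|^2dt\le\gamma^2\Big(\int_0^\infty|Le^{Ft}y|\,dt\Big)^2.
\end{equation}
Then $\|S\|^2\le\sqrt2\,\pi^3n\gamma^2$.
\end{lem}

\begin{proof}
All integrals in this proof are over $(0,\infty)$.

\emph{Step 1: a matrix of time scales.} Define
\[
G_a=\int t^ae^{F^\top t}L^\top Le^{Ft}dt,\qquad\Theta=G_2^{1/2}.
\]
The assumptions on $F$ give $G_0=I$, and hence $\Theta>0$. We first show that
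\begin{equation}\label{E:jensen}
G_a\le\Theta^a\qquad(0<a<2),
\end{equation}
which is an instance of the operator Jensen inequality. For $s>0$, put
\[
R_s=\int(s+t^2)^{-1}e^{F^\top t}L^\top Le^{Ft}dt.
\]
Since $G_0=I$, the Cauchy--Schwarz inequality gives
\[
(y^\top z)^2\le(y^\top R_sy)\,\big(z^\top(sI+G_2)z\big).
\]
Taking $z=(sI+G_2)^{-1}y$ shows that $R_s\ge(sI+G_2)^{-1}$. Now \eqref{E:jensen} follows from the representation
\[
x^{a/2}=c_a\int\Big(1-\frac{s}{s+x}\Big)s^{a/2-1}ds,\qquad c_a>0.
\]

Integration by parts gives
\begin{equation}\label{E:G2}
F^\top\Theta^2+\Theta^2F=-2G_1.
\end{equation}
Multiply by $\Theta^{-1}$, take traces, and use $G_1\le\Theta$ to obtain
\begin{equation}\label{E:count}
\Tr(L\Theta L^\top)=-2\Tr(\Theta F)=2\Tr(\Theta^{-1}G_1)\le2n.
\end{equation}
This is the only place where the dimension enters.

\emph{Step 2: the hypothesis in matrix form.} Let $Q=\int e^{F^\top t}SS^\top e^{Ft}dt$. Then
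\begin{equation}\label{E:Q}
F^\top Q+QF=-SS^\top,\qquad\|S\|^2=\Tr(LQL^\top),
\end{equation}
where the second identity is the trace of the first. For $s>0$, the weight $w(t)=s^{1/2}t^{1/2}+s^{-1/2}t^{3/2}$ satisfies $\int dt/w(t)=\pi$. As in the proof of Carlson's inequality, apply Cauchy--Schwarz with this weight to the right side of \eqref{E:hyp}. Together with \eqref{E:jensen}, this yields
\begin{equation}\label{E:Qs}
Q\le\pi\gamma^2\big(s^{1/2}\Theta^{1/2}+s^{-1/2}\Theta^{3/2}\big)\quad\text{for all }s>0.
\end{equation}

\emph{Step 3: interaction between time scales.} Put
\[
\Pi=\Pi_s=(I+s^{-2}\Theta^2)^{-1}.
\]
By \eqref{E:G2}, $F^\top\Pi^{-1}+\Pi^{-1}F\le-L^\top L$. Therefore
\[
\Pi L^\top L\Pi\le-(F\Pi+\Pi F^\top).
\]
Pair this inequality with $Q\Pi Q\ge0$. Cyclicity of the trace and \eqref{E:Q} give
\begin{align*}
\|\Pi^{1/2}Q\Pi L^\top\|^2
&\le-\Tr\big(Q\Pi Q(F\Pi+\Pi F^\top)\big)\\
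&=-\Tr\big(\Pi Q\Pi(QF+F^\top Q)\big)\\
&=\Tr(S^\top\Pi Q\Pi S).
\end{align*}
In the last expression, bound $Q$ by \eqref{E:Qs} with the same $s$. The resulting matrix between $S^\top$ and $S$ is a function of $\Theta$. On the eigenspace of $\Theta$ with eigenvalue $\vartheta$, substitute $s=\vartheta z$, so that $\Pi=z^2/(1+z^2)$. We obtain
\begin{align}
\int\|\Pi^{1/2}Q\Pi L^\top\|^2\frac{ds}{s^2}
&\le\pi\gamma^2\|S\|^2\int\frac{z^{5/2}+z^{3/2}}{(1+z^2)^2}dz\notag\\
&=\frac{\pi^2}{\sqrt2}\gamma^2\|S\|^2.\label{E:I1}
\end{align}
The same substitution, the value $\int z^2(1+z^2)^{-3}dz=\pi/16$, and \eqref{E:count} give
\begin{equation}\label{E:I2}
\int\|L(I-\Pi)\Pi^{1/2}\|^2ds=\frac\pi{16}\Tr(L\Theta L^\top)\le\frac{\pi n}8.
\end{equation}

\emph{Step 4: integration over the scales.} The matrix $\Pi_s$ increases from $0$ to $I$, and $d\Pi/ds=2(I-\Pi)\Pi/s$. By \eqref{E:Q},
\begin{align*}
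\|S\|^2&=\int\frac d{ds}\Tr(L\Pi Q\Pi L^\top)\,ds\\
&=4\int\Tr\big(L(I-\Pi)\Pi^{1/2}\cdot\Pi^{1/2}Q\Pi L^\top\big)\frac{ds}s.
\end{align*}
The Cauchy--Schwarz inequality, \eqref{E:I1} and \eqref{E:I2} imply
\[
\|S\|^4\le16\cdot\frac{\pi n}8\cdot\frac{\pi^2}{\sqrt2}\gamma^2\|S\|^2,
\]
which is the claim.
\end{proof}

\begin{remark}
Testing \eqref{E:hyp} only on vectors $y=L^\top e$ leads to the $L^1$ norm of the impulse response of an all-pass system. The classical estimate of that norm by Hankel singular values \cite{gcp} gives the lemma with a constant of order $n^2\operatorname{rank}L$. Steps 3 and 4 reduce this to the optimal order $n$.
\end{remark}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, let
\[
q=\pp\big[|\mathcal N|>\sqrt{88n/J}\big].
\]
There is a $T_1>0$ such that, for every initial state $\xi$, every admissible control and every $T\ge0$,
\begin{equation}\label{E:main}
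\pp_\xi[\tau>T]\le(1-q)^{\lfloor T/T_1\rfloor}.
\end{equation}
The time $T_1$ is polynomially bounded, and it is unchanged when $\Sigma$ is multiplied by a positive scalar. Moreover,
\begin{equation}\label{E:law}
\tfrac12\le\liminf J\log T^*\le\limsup J\log T^*\le44n
\end{equation}
in each of the following limits, with all other data fixed:
\begin{itemize}
\item[(i)] $\Sigma=\sqrt\eps\,\Sigma_0$ and $\eps\downarrow0$;
\item[(ii)] $M\to\infty$, provided that $\beta>0$ in \eqref{E:beta}.
\end{itemize}
In case (ii), $\log T^*\asymp M^\beta$. If $\beta=0$, then $T^*$ is polynomially bounded.
\end{thm}

\begin{proof}
For $x_0\ne0$, put $x(t)=e^{A_Kt}x_0$, $\lambda=Px$ and $\eta=Cx$. Equation \eqref{E:are} gives $PA_K=-A^\top P-C^\top C$, so $(\eta,\lambda)$ solves \eqref{E:adj} on $[0,\infty)$. Also,
\[
|C_Kx|\le|\eta|+M|B^\top\lambda|\le\sqrt2\,|C_Kx|.
\]
Let $\ell_\infty$ and $\Lambda_\infty$ be the integrals defining $\ell$ and $\Lambda$, taken over $[0,\infty)$. Set
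\[
F=P^{1/2}A_KP^{-1/2},\quad L=C_KP^{-1/2},\quad S=P^{1/2}\Sigma.
\]
Then $F+F^\top=-L^\top L$ by \eqref{E:lyap}, and $\|S\|^2=J$. With $y=P^{1/2}x_0$, we have $\Sigma^\top\lambda=S^\top e^{Ft}y$ and $C_Kx=Le^{Ft}y$. By compactness, the smallest constant in \eqref{E:hyp} is attained at some $y\ne0$. Lemma \ref{lem:key} therefore provides a unit vector $x_0$ with
\begin{equation}\label{E:ratio}
0<\ell_\infty^2\le2\sqrt2\,\pi^3\,n\Lambda_\infty/J.
\end{equation}
Note that $2\sqrt2\,\pi^3<88$.

We now truncate this trajectory. By observability, \eqref{E:adj} is controllable from $\eta$. Follow $(\eta,\lambda)$ until a time $T_0$, and then steer $\lambda$ to zero in one unit of time with the minimum-energy input. This gives a test pair of length $T_1=T_0+1$ with
\begin{equation}\label{E:trunc}
\begin{split}
\ell&\le\ell_\infty+c_0(1+M)|\lambda(T_0)|,\\
\Lambda&\ge\Lambda_\infty-\int_{T_0}^\infty|\Sigma^\top\lambda|^2dt,
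\end{split}
\end{equation}
where $c_0$ depends only on $A$, $B$ and $C$. For large $T_0$, we get $\Lambda>0$ and $\ell^2\le88n\Lambda/J$. Proposition \ref{prop:test} then proves \eqref{E:main}. Scaling $\Sigma$ multiplies $\Lambda$ and $J$ by the same factor, so the same pair can be used.

To estimate $T_0$, let $Y$ solve $A_K^\top Y+YA_K=-I$. Then
\[
|x(t)|^2\le\|Y\|\,\|Y^{-1}\|\,e^{-t/\|Y\|}.
\]
Since $\int_0^\infty|C_Kx|^2dt=x_0^\top Px_0$, we also have
\[
\ell_\infty\ge\frac{x_0^\top Px_0}{\sup_t|C_Kx(t)|}.
\]
The norms of $P$, $P^{-1}$, $C_K$, $Y$ and $Y^{-1}$, and the numbers $1/J$ and $\nu$, are semialgebraic in $M$. They are therefore polynomially bounded. By the last two displays and \eqref{E:ratio}, so are $1/\ell_\infty$ and $1/\Lambda_\infty$. The relative errors in \eqref{E:trunc} are thus at most $M^a\exp(-T_0/M^a)$ for some $a$ and all large $M$. Hence a polynomially bounded $T_0$ suffices.

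Finally, Proposition \ref{prop:lq} and \eqref{E:main} give
\begin{equation}\label{E:two}
\frac1\nu\Big\lfloor\frac{1-p}\rho\Big\rfloor\le T^*\le T_1\Big(1+\frac{\log(1/p)}q\Big).
\end{equation}
As $J\to0$, we have $J\log(1/\rho)\to1/2$ and $J\log(1/q)\to44n$. In case (i), $\nu$ and $T_1$ are constant. In case (ii), they are polynomially bounded and $J\log M\to0$. This proves \eqref{E:law}. If $\beta=0$, then $q$ is bounded away from zero, and the last assertion follows from \eqref{E:two}.
\end{proof}

\begin{remark}
Since $q>0$, the probability of remaining safe forever is zero. Horizon-independent positive bounds, such as those sought in \cite{wang}, are therefore unavailable for this class of systems, whatever the order of the barrier function.
\end{remark}

\begin{remark}
Suppose that the constraints are $Cx\in\mathcal Y$ and $u\in M\mathcal U$, where $\mathcal Y$ and $\mathcal U$ are compact neighborhoods of the origin. Each of these sets lies between two centered balls. Rescaling $C$ and $M$ by fixed factors changes $J$ by a bounded factor. The last two assertions of Theorem \ref{thm:main} thus hold for these constraints with the same $\beta$.
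\end{remark}

\subsection{The Advantage of Nonlinear Control}

Consider a linear time-invariant feedback, static or dynamic, whose closed loop is stable. Let $T_{\rm lin}$ be the longest horizon on which this closed loop, started at rest, satisfies both $|CX_t|<1$ and $|u_t|\le M$ with probability at least $p$. The feedback is not clipped here, because clipping makes it nonlinear.

By \eqref{E:lq} and \eqref{E:law}, the LQ feedback satisfies
\[
\limsup_{\eps\downarrow0}\frac{\log T^*}{\log T_{\rm lin}}\le88n
\]
in the small-noise limit. We now show that a factor of order $n$ does occur. The construction uses the classical fourth-moment estimate for lacunary trigonometric sums \cite{zygmund}.

\begin{thm}\label{thm:gap}
For every even $n$, there is a controllable single-input pair $(A,B)$ such that, with $C=I$, $M=1$ and $\Sigma=\sqrt\eps\,I$:
\begin{itemize}
\item[(i)] $J\ge n\eps/2$;
\item[(ii)] each stabilizing linear time-invariant feedback has $\limsup_{\eps\downarrow0}\eps\log T_{\rm lin}\le1/n$;
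\item[(iii)] $\liminf_{\eps\downarrow0}\eps\log T^*\ge1/12$.
\end{itemize}
In particular, $\liminf_{\eps\downarrow0}J\log T^*\ge n/24$.
\end{thm}

\begin{proof}
Identify $\R^n$ with $\mathbb C^{n/2}$. Let $D$ be the skew-symmetric map that multiplies the $j$th complex coordinate by $\mathrm i4^j$. Let $B^\top x=\sum_j\operatorname{Re}x_j$ and
\[
A=\tfrac18I+\omega D,
\]
where $\omega>0$ will be chosen large. The eigenvalues of $A$ are distinct and $B$ excites every mode, so $(A,B)$ is controllable.

Let $Y>0$ solve $AY+YA^\top=BB^\top$. Taking traces gives $\Tr Y=4|B|^2=2n$. Hence $P_0=Y^{-1}$ satisfies $\Tr P_0\ge n^2/\Tr Y=n/2$. It also satisfies $A^\top P_0+P_0A=P_0BB^\top P_0$. In the stationary regime of a stable linear closed loop, It\^o's formula for $X^\top P_0X$ yields
\[
\E u^2=\E(u+B^\top P_0X)^2+\eps\Tr P_0\ge n\eps/2.
\]
Applied to the LQ feedback, this proves (i).

Now fix a stabilizing linear feedback and $0<v<n/2$. For some $T_2$ independent of $\eps$, the law of $u_{t+T_2}$ given $\mathcal F_t$ is Gaussian with variance at least $v\eps$. Each interval of length $T_2$ therefore violates the input bound with conditional probability at least $\pp[|\mathcal N|>(v\eps)^{-1/2}]$. It follows that $\limsup\eps\log T_{\rm lin}\le1/(2v)$. Letting $v\uparrow n/2$ proves (ii).

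For (iii), use $u=-\tanh(B^\top x)$. Put
\[
g(x)=B^\top x\,\tanh(B^\top x),\quad
\bar g(x)=\frac1{2\pi}\int_0^{2\pi}g(e^{Dt}x)\,dt.
\]
A signed sum of four powers of $4$ vanishes only if its terms cancel in pairs. So the function
\[
t\mapsto B^\top e^{Dt}x=\operatorname{Re}\sum_jx_je^{\mathrm i4^jt}
\]
has mean square $|x|^2/2$ and mean fourth power at most $3|x|^4/4$. Since $z\tanh z\ge z^2-z^4/3$,
\[
\bar g(x)\ge|x|^2/2-|x|^4/4\ge|x|^2/4\qquad(|x|\le1).
\]

Introduce the averaging corrector
\[
\chi(x)=\frac1{2\pi}\int_0^{2\pi}t\,(g-\bar g)(e^{Dt}x)\,dt.
\]
It is smooth, does not depend on $\omega$, and vanishes at the origin together with its gradient. Integration by parts gives $\nabla\chi\cdot Dx=g-\bar g$.

Let $V=|x|^2/2+\chi/\omega$, and let $b$ be the closed-loop drift. Uniformly on the unit ball,
\begin{align*}
\nabla V\cdot b&=|x|^2/8-\bar g+O(|x|^2/\omega),\\
|\nabla V|^2&=|x|^2+O(|x|^2/\omega).
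\end{align*}
Fix $\omega$ so large that, on the unit ball, $\frac5{12}|x|^2\le V\le|x|^2$, $\Delta V\le2n$, and
\[
\nabla V\cdot b+\tfrac1{10}|\nabla V|^2\le-|x|^2/50.
\]
Then
\[
\Aa e^{V/(5\eps)}\le\frac{e^{V/(5\eps)}}{5\eps}\Big(n\eps-\frac{|x|^2}{50}\Big)\le ne^{10n},
\]
because the bracket is positive only where $V\le50n\eps$. On the unit sphere, $V/5\ge1/12$. Dynkin's formula gives
\[
\pp_0[\tau\le T]\le(1+ne^{10n}T)\,e^{-1/(12\eps)},
\]
which proves (iii).
\end{proof}

\subsection{High Relative Degree}

Theorem \ref{thm:main} reduces the growth of $\log T^*$ to the cheap control exponent $\beta$. We compute it for one input and one output. The obstruction caused by right half-plane zeros is classical \cite{ks,francis}, and the proof below uses standard frequency-domain estimates.

Let
\[
G(s)=C(sI-A)^{-1}B,\qquad H(s)=C(sI-A)^{-1}\Sigma.
\]
Let $r$ and $k$ be their orders of vanishing at infinity. These are the relative degrees of the output with respect to the input and the noise. For a zero $z$ of $G$, let $r_z\ge1$ be its multiplicity and let $k_z\ge0$ be the order of vanishing of the row vector $H$ at $z$. For a minimal realization, $z$ is not an eigenvalue of $A$, so $k_z$ is well defined.

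\begin{thm}\label{thm:beta}
Let $(A,B,C)$ be minimal, with one input and one output, and let $\Sigma\ne0$. If $k_z<r_z$ for some zero with $\operatorname{Re}z>0$, then $\beta=0$ and $T^*$ is polynomially bounded. Otherwise, $\log T^*\asymp M^\beta$ with
\begin{equation}\label{E:formula}
\beta=\min\Big\{2,\ \frac{2k-1}r,\ \min_{\operatorname{Re}z=0}\frac{2k_z+1}{r_z}\Big\},
\end{equation}
where the last term is omitted if $G$ has no imaginary zeros.
\end{thm}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to find the order of $J$. Start the noise-free system from each column of $\Sigma$, and collect the inputs and outputs in row vectors $u$ and $y$. Then $J$ is the minimum of $\|y\|_{L^2}^2+M^{-2}\|u\|_{L^2}^2$, subject to $\hat y=H+G\hat u$ for the Laplace transforms. Below, $c$ denotes positive constants independent of $M$. Put $\delta=M^{-1/r}$ and $\delta_z=M^{-1/r_z}$.

\emph{Lower bounds.} Suppose that $\operatorname{Re}z>0$ and $k_z<r_z$. Then $\hat y^{(k_z)}(z)=H^{(k_z)}(z)\ne0$. This derivative is a bounded linear function of $y\in L^2$, so $J\ge c$ and $\beta=0$.

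In general, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
J\ge\frac1{2\pi}\int_\R\frac{|H(\mathrm i\omega)|^2}{1+M^2|G(\mathrm i\omega)|^2}\,d\omega.
\]
A fixed compact interval free of zeros and poles contributes at least $cM^{-2}$. The interval $[1/\delta,2/\delta]$ contributes at least $c\delta^{2k-1}$. For an imaginary zero $z$, the set $\delta_z\le|\mathrm i\omega-z|\le2\delta_z$ contributes at least $c\delta_z^{2k_z+1}$.

\emph{Upper bound.} Assume that $k_z\ge r_z$ whenever $\operatorname{Re}z>0$. Replace $k$ by $\min\{k,r+1\}$ and $k_z$ by $\min\{k_z,r_z\}$. This does not change \eqref{E:formula}.

Fix a stabilizing gain $K_0$ and write $u=K_0x+w$. Then $\|u\|_{L^2}\le c(1+\|w\|_{L^2})$ and $\hat y=H_0+G_0\hat w$, with $G_0$ and $H_0$ stable. State feedback preserves the numerator of $G$. Hence $G_0$ has relative degree $r$ and the same zeros as $G$ in the closed right half-plane. Moreover,
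\[
H_0=H+GK_0(sI-A-BK_0)^{-1}\Sigma
\]
vanishes to order at least $k_z$ at each of these zeros, and to order at least $k$ at infinity. In particular, $H_0/G_0$ has no pole in the open right half-plane.

With $m=n+1$, define
\begin{align*}
\varphi_0(s)&=1-\Big(1-\Big(\frac s{s+1}\Big)^m\Big)^m,\\
\varphi(s)&=\varphi_0\Big(\frac1{\delta s}\Big)\prod_{\operatorname{Re}z=0}\varphi_0\Big(\frac{s-z}{\delta_z}\Big).
\end{align*}
On the imaginary axis,
\[
|\varphi_0(s)|\le c\min\{1,|s|^m\},\quad
|1-\varphi_0(s)|\le c\min\{1,|s|^{-m}\}.
\]
Choose $\hat w=-\varphi H_0/G_0$. This function is real rational, stable and strictly proper, and it gives $\hat y=(1-\varphi)H_0$.

The factors of $\varphi$ are uniformly bounded on the imaginary axis. So $|1-\varphi|$ is at most a constant times the sum of their distances from $1$. Use $|H_0(\mathrm i\omega)|\le c|\omega|^{-k}$ for the first factor and $|H_0(\mathrm i\omega)|\le c|\mathrm i\omega-z|^{k_z}$ for the others. Rescaling each integral gives
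\[
\|y\|_{L^2}^2\le c\Big(\delta^{2k-1}+\sum_{\operatorname{Re}z=0}\delta_z^{2k_z+1}\Big).
\]
Next, $|H_0/G_0|\le c|\omega|^{r-k}$ near infinity, and $|H_0/G_0|\le c|\mathrm i\omega-z|^{k_z-r_z}$ near an imaginary zero $z$. Elsewhere on the axis, this ratio is bounded. The bound on $|\varphi_0|$ then gives
\[
\|w\|_{L^2}^2\le c\Big(1+\delta^{2(k-r)-1}+\sum_{\operatorname{Re}z=0}\delta_z^{2(k_z-r_z)+1}\Big).
\]
Since $M^{-2}=\delta^{2r}=\delta_z^{2r_z}$, the resulting upper bound on $J$ matches the lower bounds.
\end{proof}

High-order barrier methods \cite{wang} use iterated generators of a function as coordinates. In such coordinates, the drift is a chain of integrators with a nonlinearity in the input channel. The next result covers systems of this form when the nonlinear terms are bounded and the noise is comparable to a constant one.

\begin{cor}\label{cor:nl}
Under Assumption \ref{ass}, replace \eqref{E:sys} by
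\[
dX=\big(AX+B[f(X)+g(X)u]\big)dt+\Sigma\,\Gamma(X)\,dW.
\]
Suppose that $f$, $g$ and $\Gamma$ are locally Lipschitz, that $g$ is invertible, that $f$, $g$ and $g^{-1}$ are bounded, and that $\kappa^{-1}I\le\Gamma\Gamma^\top\le I$ for some $\kappa\ge1$. Let $\beta$ be the exponent \eqref{E:beta} of the linear system. Then $\log T^*\asymp M^\beta$ if $\beta>0$, and $T^*$ is polynomially bounded if $\beta=0$.
\end{cor}

\begin{proof}
For large $M$, the set $\{f(x)+g(x)u:|u|\le M\}$ contains the centered ball of radius $c_1M$ and lies in that of radius $c_2M$. The constants $c_1,c_2>0$ do not depend on $x$ or $M$.

For the lower bound, repeat the proof of Proposition \ref{prop:lq} with the bound $c_1M$ and with $f+gu=KX$. The generator inequality persists because $e^{\theta V}$ is convex and $\Gamma\Gamma^\top\le I$. For $a\in\R^n$, the variable $a^\top X_t$ is a stochastic integral with quadratic variation at most $a^\top Za$. Hence $\E e^{a^\top X_t}\le e^{a^\top Za/2}$. Averaging over a centered Gaussian $a$ with covariance $2\theta Z^{-1}$ recovers \eqref{E:mgf}.

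For the upper bound, take the test pair of Theorem \ref{thm:main} for the bound $c_2M$, and let $J$ refer to this bound. The normalized integral
\[
N=\Lambda^{-1/2}\int_0^{T_1}\lambda^\top\Sigma\,\Gamma(X_t)\,dW_t
\]
has quadratic variation in $[1/\kappa,1]$. Conditionally on $\mathcal F_0$, for every $b>0$,
\[
\E e^{bN}\ge e^{b^2/(2\kappa)},\qquad\E e^{2bN}\le e^{2b^2}.
\]
Take $b=2\kappa(1+\sqrt{88n/J})$. The Paley--Zygmund inequality for $e^{bN}$ shows that $N>\sqrt{88n/J}$ has conditional probability at least $\frac14e^{-2b^2}$. The same holds for $-N$.

The one of these two events that matches the sign of $\lambda(0)^\top X_0$ forces an exit by time $T_1$. Thus \eqref{E:main} holds with $q=\frac14e^{-2b^2}$. The conclusion follows as in \eqref{E:two}.
\end{proof}

\section{Examples}

The first two examples are linear versions of the models in \cite{wang}, with two-sided constraints. All conclusions are analytical.

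\subsection{Example 1}

In a cruise control model without drag, let $x_1$ be the speed of the follower relative to the leader, and let $x_2$ be the spacing error. Then
\[
dx_1=u\,dt+\sigma_1dW_1,\qquad dx_2=-x_1dt+\sigma_2dW_2,
\]
with $\sigma_1>0$. The constraint is $|x_2-t_hx_1|\le1$, where $t_h\ge0$ is the time headway. Here $G(s)=-(1+t_hs)/s^2$, and Theorem \ref{thm:beta} gives
\[
\log T^*\asymp
\begin{cases}
M,&t_h>0,\\
M^{1/2},&t_h=0,\ \sigma_2>0,\\
M^{3/2},&t_h=0,\ \sigma_2=0.
\end{cases}
\]
Raising the relative degree from one to two can therefore lower or raise the exponent, depending on where the noise enters.

\subsection{Example 2}

A differential drive robot with forward speed $v>0$, linearized about the center line of a lane of half-width $a$, obeys
\[
dy=v\theta\,dt+\sigma\,dW,\qquad d\theta=u\,dt,\qquad|y|\le a.
\]
Equation \eqref{E:are} gives $J=\sigma^2\sqrt{2/(a^3vM)}$. For small noise or a large turn rate bound, $\log T^*$ lies between two absolute multiples of $\sqrt{a^3vM}/\sigma^2$. The saturated LQ feedback attains this order, and no barrier-based or other controller exceeds it.

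\subsection{Example 3}

Two unit masses are joined by a unit spring. The control acts on the first mass, whose position is constrained, and a white-noise force acts on the second. Then
\[
G(s)=\frac{s^2+1}{s^2(s^2+2)},\qquad H(s)=\frac{\sigma}{s^2(s^2+2)}.
\]
The relative degrees $r=2$ and $k=4$ alone would suggest $\beta=2$. However, the zeros $\pm\mathrm i$ have $r_z=1$ and $k_z=0$, so $\beta=1$. Holding the first mass still leaves the second undamped, and its oscillation eventually exhausts the actuator.

\section{Conclusion}

For stabilizable and observable linear systems with additive noise and Euclidean output and input bounds, we have bounded the safety achievable by arbitrary controllers in terms of one LQ cost. For small noise, the upper and lower bounds on the logarithm of the longest safe horizon differ by a factor proportional to the state dimension, and this order is optimal. For large input bounds, they determine the exact growth exponent whenever the LQ cost tends to zero.

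The lower bound on the horizon starts from the origin, whereas the upper bound holds from every state. We have not treated one-sided constraints, general nonlinear systems, or horizons shorter than $T_1$. The best constant in place of $44$ is also unknown. Since the controller in Theorem \ref{thm:gap} is a smoothly saturated linear feedback, it would be interesting to know whether such feedback laws always come within a dimension-free factor of the optimal exponent.

\end{document}
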